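# Counting descent steps in deep tanh networks: a lower bound beyond the failure of $(L_0,L_1)$-smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper showed that loss functions of deep feedforward networks fail the $(L_0,L_1)$-smoothness condition. We show that for tanh networks the guarantee this condition provides can fail too. The guarantee is that an $\epsilon$-stationary point can be reached in $O(\epsilon^{-2})$ straight steps along which the loss never exceeds its initial value. For each $\ell\ge1$ and $\delta>0$, we construct a tanh network with $\ell$ hidden layers, one finite data set, and an open set of initializations from which the cross-entropy loss requires $\epsilon^{-\ell/2+\delta}$ such steps for all small $\epsilon$, however the steps are chosen. The exponent $\ell/2$ is optimal for tanh networks. For $L2$ loss and $\ell\ge2$, we prove the lower bound with $(\ell-1)/2$ in place of $\ell/2$.

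## 1. Introduction

Smoothness conditions earn their place in optimization by telling us how far we can move in a straight line without raising the loss. Given enough progress per step, a convergence rate follows by counting steps.

The $(L_0,L_1)$-smoothness condition of Zhang-He-Sra-Jadbabaie [16] was designed to bring this argument to deep learning. Cooper [4] proved that the condition fails for feedforward networks with at least two hidden layers, for a class of activations that includes tanh. That paper suggests two ways to recover similar guarantees: find a different condition, or find regions of the parameter space on which the old one holds.

Both suggestions leave room for the conclusion to be true although the hypothesis is false. In this paper we examine the conclusion directly.

Call $\rho_0,\dots,\rho_K$ an *admissible path* with $K$ steps if $L\le L(\rho_0)$ at every point of every segment $[\rho_j,\rho_{j+1}]$. Define

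$$S(\rho_0,\epsilon)=\min\{K:\text{ some admissible path }\rho_0,\dots,\rho_K\text{ has }\|\nabla L(\rho_K)\|\le\epsilon\}.$$

The steps may have any direction and any length, and they may be chosen with complete knowledge of $L$. If $L\geq 0$ is $(L_0,L_1)$-smooth, then $S(\rho_0,\epsilon)=O(\epsilon^{-2})$ for every $\rho_0$ (Remark 3).

Our **first contribution** is a lower bound on $S$ whose exponent grows with depth. The network and data are fixed as $\epsilon\to0$.

**Theorem** [Theorem 9]. *Let $\delta>0$. Consider the tanh network with input width $4$ and $\ell$ hidden layers of widths $4,2,\dots,2$. For each loss below, there are a data set of at most $6\ell+24$ examples and a nonempty open set $V$ of parameters such that, for every $\rho_0\in V$ and all sufficiently small $\epsilon$,*

$$S(\rho_0,\epsilon)\ge\begin{cases}\epsilon^{-\ell/2+\delta}&\text{for cross-entropy loss with three classes, }\ell\ge1,\\ \epsilon^{-(\ell-1)/2+\delta}&\text{for $L2$ loss with one output, }\ell\ge2.\end{cases}$$

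Our **second contribution** is that the exponent $\ell/2$ cannot be raised.

**Theorem** [Theorem 12]. *For any tanh network with $\ell\ge1$ hidden layers, any finite data set, either loss, and any $\rho_0$, we have $S(\rho_0,\epsilon)=O(\epsilon^{-\ell/2})$.*

Thus, for tanh networks with cross-entropy loss, admissible paths with $O(\epsilon^{-2})$ steps always exist if and only if $\ell\le4$. From five hidden layers on, no condition that holds for all these networks can guarantee such paths from every initialization.

Our **third contribution** concerns gradient descent with *stable* steps, meaning that the step size times the Hessian norm is at most $1$ along each step. On our cross-entropy examples it needs $\epsilon^{-2\ell-2+\delta}$ steps, while $O(\epsilon^{-2\ell-2})$ stable steps always suffice (Theorem 11).

Section 2 reviews earlier work and Section 3 explains the construction. The proofs are in Appendices A through E.

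## 2. Related work

**Definition 1** (see [16]). *A twice differentiable function $L$ is $(L_0,L_1)$-smooth if $\|\mathbf HL\|\le L_0+L_1\|\nabla L\|$ everywhere. Here $\mathbf HL$ is the Hessian, measured in operator norm.*

**Definition 2.** *A gradient step $\rho'=\rho-\eta\nabla L(\rho)$ with $\eta>0$ is stable if $\eta\|\mathbf HL\|\le1$ on $[\rho,\rho']$.*

By Taylor's theorem, $L\le L(\rho)$ along a stable step, and

$$L(\rho)-L(\rho')\ge\frac\eta2\|\nabla L(\rho)\|^2=\frac{\|\rho'-\rho\|^2}{2\eta}.\tag{1}$$

**Remark 3.** Suppose $L\ge0$ is $(L_0,L_1)$-smooth with $L_0,L_1>0$. By Grönwall's inequality, $L_0+L_1\|\nabla L\|$ grows by at most a factor $e$ over a distance $1/L_1$. So the step size $\eta=1/(3L_0+3L_1\|\nabla L(\rho)\|)$ is stable, and (1) gives $S(\rho_0,\epsilon)=O(\epsilon^{-2})$. This is essentially the argument of [16].

Li-Qian-Tian-Rakhlin-Jadbabaie [10] extended the theory to more general functions of the gradient norm. Besides [4], network losses violating such conditions were given by Patel-Zhang-Tian [13], Patel-Varner [12], Alimisis-Islamov-Lucchi [1], and Flynn et al. [7]. The last group exhibits a tanh network whose Hessian is bounded by no nondecreasing function of the gradient norm. These counterexamples locate points where an inequality fails. They do not bound the number of steps needed in training.

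The closest result on rates is due to Mu-Klabjan [11]. For scalar-output networks, they prove that gradient descent reaches an $\epsilon$-stationary point in $O(\epsilon^{-2\ell-2})$ steps, and they ask whether the slowdown with depth is real. Our results show that it is, for tanh networks with biases and every method that follows admissible paths. In the three-class setting, their exponent is optimal for stable gradient steps.

The idea of counting segments in a curved valley is not new. Jarre [8] proved that piecewise linear descent paths for a variant of Nesterov's Chebyshev-Rosenbrock polynomial need exponentially many segments in the dimension. Oracle lower bounds such as those of Carmon-Duchi-Hinder-Sidford [3] instead hide information, in a function that changes with $\epsilon$. Our function is a single network loss, and nothing about it is hidden.

That network weights can diverge as the loss approaches its infimum is known from Petersen-Raslan-Voigtlaender [14] and Kranz-Gallon-Dereich-Jentzen [9]. The latter group also uses o-minimality, as we do for the upper bound. Our recovery of parameters from outputs is a local relative of Fefferman's identifiability theorem for tanh networks [6].

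### 2.1. Assumptions

Networks are fully connected, with tanh hidden units and an affine output layer. All weights and biases are trained, and there is no regularization. As in [4], cross-entropy labels are probability vectors. Remark 10 extends the lower bounds to one-hot labels, using more examples with repeated inputs.

## 3. Roadmap

The proof in [4] follows a ray on which the last layer grows, so that a small change in an earlier bias has a large effect on the output. An optimizer is free to avoid that ray. We build a region with the same amplification in many layers, from which no admissible path can escape.

The region is described by a small number $h>0$. Its neurons have three roles.

* Three *gates* in the first layer have weights near $\log h$. On integer inputs they produce powers of $h$.
* A chain of *amplifiers* has weights near $h^{-m}$, for a large integer $m$. Its total gain is about $h^{-M}$, where $M=\ell m$ for cross-entropy loss.
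* A chain of *readers* makes the other neurons visible at the output.

Although the weights diverge as $h\to0$, we find coordinates in which the loss extends to $h=0$ and has a nondegenerate minimum there. This confines all parameters at once. It also shows that an $\epsilon$-stationary point has $h=O(\epsilon^{1/(m+2)})$.

Next we bend the region. Three inputs force one gate to satisfy $u(P_1)+u(P_2)=u(P_3)$ up to an error $O(h^M)$. In terms of the weights, this equation describes a convex hypersurface with curvature at least of order $h$ in the direction of progress. A segment that stays so close to it can advance by only $O(h^{(M-1)/2})$. Hence about $\epsilon^{-(M-1)/(2m+4)}$ segments are needed, and we take $m$ large.

For the upper bound, o-minimality supplies a well-behaved curve of nearly stationary points, which we approximate by chords.

## 4. Conclusion

For deep tanh networks, the failure of $(L_0,L_1)$-smoothness can come with a failure of the $\epsilon^{-2}$ rate for every admissible path. For cross-entropy loss, the supremum of the exponents that occur on finite data sets is exactly $\ell/2$. For $L2$ loss we only place it between $(\ell-1)/2$ and $\ell/2$.

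Our data sets are specially designed. The set $V$ has positive probability under a nondegenerate Gaussian initialization of all parameters, but that probability may be very small. The lower bound does not cover methods whose steps pass through points of loss above the initial value. The upper bound shows that a path exists, but that path need not be monotone and we give no algorithm for finding it.

## 5. Broader Impacts

This is a mathematical study of worst-case behavior. It shows that general guarantees for training must depend on depth or use further assumptions. It does not predict running times on ordinary data.

## Appendix A. Background and notation

### A.1. Networks and losses

A parameter vector $\rho$ lists weight matrices $W^k$ and bias vectors $\mathbf b^k$. We set

$$f^1_\rho(x)=W^1x+\mathbf b^1,\qquad f^k_\rho(x)=W^k\tanh\big(f_\rho^{k-1}(x)\big)+\mathbf b^k,\qquad f_\rho=f_\rho^{\ell+1}.$$

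The loss $L$ is a sum over the examples $(x,y)$. For $L2$ loss the summand is $\|f_\rho(x)-y\|^2$. For cross-entropy loss it is $\log\sum_je^{[f_\rho(x)]_j}-\langle y,f_\rho(x)\rangle$. Both are nonnegative.

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the network, the data and $\rho_0$, but not on $\epsilon$.

### A.2. Iterates of tanh

We use the following theorem of Ax [2]. If $\phi_1,\dots,\phi_k\in\mathbb C[[r]]$ have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(r,\phi_1,\dots,\phi_k,e^{\phi_1},\dots,e^{\phi_k})$ has transcendence degree at least $k$ over $\mathbb C(r)$.

**Lemma 4.** *Let $r_0=r$ and $r_k=\tanh(r_{k-1}+o_k)$ for $1\le k\le\ell$, where the $o_k$ are real constants. Let $Q_k$ be an affine function of $k$ variables. If*

$$\sum_{k=1}^{\ell+1}Q_k(r_0,\dots,r_{k-1})\prod_{j=k}^{\ell}(1-r_j^2)=0\qquad\text{for all }r\in\mathbb R,\tag{2}$$

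*then all coefficients of all $Q_k$ vanish.*

**Proof.** We show by induction that $r_0,\dots,r_k$ are algebraically independent over $\mathbb C$. Suppose $r_0,\dots,r_{k-1}$ are. Then the series $\phi_j=2(r_{j-1}-r_{j-1}(0))$, $1\le j\le k$, are linearly independent. Each $r_j$ is an invertible Möbius function of $e^{\phi_j}$, so the field in Ax's theorem is $\mathbb C(r_0,\dots,r_k)$. That theorem completes the inductive step.

Thus (2) is a polynomial identity in independent variables. Setting $r_\ell=1$ and $r_\ell=-1$ gives $Q_{\ell+1}=0$. Divide by $1-r_\ell^2$ and repeat. ∎

### A.3. Definable functions

*Definable* means definable, with real parameters, in the real field with the exponential function. Our losses and their gradients are definable. Wilkie [15] proved that this structure is o-minimal. We use three standard consequences [5]:

* Connected components of definable sets are definable.
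* A definable family of nonempty sets has a definable choice function.
* A definable function on a half-line is eventually monotone and $C^2$, and its derivatives are definable. In particular, it has a limit in $[-\infty,\infty]$.

**Lemma 5.** *If $\phi$ is definable and $\phi(t)=O(t)$, then $t|\phi'|+t^2|\phi''|\le C(1+|\phi|)$ for large $t$.*

**Proof.** If $\psi$ is definable and bounded, then $t\psi'\to0$, because any other limit would make $\psi$ unbounded. If $\phi$ is bounded at infinity, apply this to $\phi$ and then to $t\phi'$.

Otherwise $|\phi|\to\infty$. By l'Hôpital's rule, the limit of $\psi=t\phi'/\phi$ equals $\lim\log|\phi|/\log t\in[0,1]$. So $\psi$ is eventually bounded, and so is $t^2\phi''/\phi=t\psi'-\psi+\psi^2$. ∎

## Appendix B. Derivatives of the network in coordinates at infinity

We treat both losses together. Put $n=\ell+1$ for cross-entropy loss and $n=\ell$ for $L2$ loss, so that $n\ge2$. Fix an integer $m\ge3$, and set

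$$M=(n-1)m,\qquad N=M+2.$$

### B.1. The coordinates

Write inputs as $x=(\xi,r)\in\mathbb R^3\times\mathbb R$, and let $s(g)=e^g/(1+e^g)$. We name the neurons as follows.

* The three gates have pre-activations $g_i/2$, and therefore outputs $2u_i-1$, where $u_i=s(g_i)$.
* Each layer $1\le k\le\ell+1$ has a reader with pre-activation $p_k$. We write $R_k=\tanh p_k$.
* Each layer $2\le k\le n$ has an amplifier with pre-activation $z_k$. We write $A_k=\tanh z_k$.

For $L2$ loss the output is $p_{\ell+1}$. For cross-entropy loss we subtract the third logit from all three, and call the result $(p_{\ell+1},z_{\ell+1},0)$. The loss is then independent of the parameters of the third logit. We leave those parameters free and omit them from the notation.

This subtraction, and the use of $g_i$ and $u_i$, amount to a fixed invertible linear change of parameters. Such a change preserves segments, and alters lengths, gradient norms and Hessian norms by bounded factors.

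For $h>0$, consider the networks

$$\begin{aligned}
g_i&=\xi_i\log h+\lambda_i(x)&&(i=1,2,3),\\
p_1&=r+\pi(x),\\
p_2&=(1+a_2)R_1+b_2+\textstyle\sum_i(1+d_{2,i})u_i,\\
p_k&=(1+a_k)R_{k-1}+b_k+(1+d_k)A_{k-1}&&(3\le k\le\ell+1),\\
z_2&=\mu_2+h^{-m}e^{t_2}J+h^{(n-2)m}\nu_2R_1,\\
z_k&=\mu_k+h^{-m}e^{t_k}(A_{k-1}-\tanh\mu_{k-1})+h^{(n-k)m}\nu_kR_{k-1}&&(3\le k\le n),
\end{aligned}\tag{3}$$

where

$$J=v_1u_1+v_2u_2-u_3.$$

Here $\lambda_1,\lambda_2,\lambda_3,\pi$ are affine functions of $x$, and $\lambda_3$ has no $\xi_3$ term.

We make one further substitution. Let

$$P_1=(-N,N,0,0),\qquad P_2=(N,-N,1,0),\qquad P_3=(-N,-N,0,0).$$

For $\alpha+\beta<0$, define

$$\Gamma(\alpha,\beta)=s^{-1}\big(s(\alpha)+s(\beta)\big)=\log\big(e^\alpha+e^\beta+2e^{\alpha+\beta}\big)-\log\big(1-e^{\alpha+\beta}\big).\tag{4}$$

The function $\lambda_3$ is determined by its coefficient $\gamma_0$ of $r$ and its values at $P_1,P_2,P_3$. We write

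$$\begin{gathered}\lambda_3(P_1)=\gamma_1,\qquad\lambda_3(P_2)=\gamma_2,\qquad\lambda_3(P_3)=\Gamma(\gamma_1,\gamma_2+\log h)+h^M\omega_3,\\ v_1=u_3(P_1)+h^M\omega_1,\qquad v_2=u_3(P_2)+h^M\omega_2.\end{gathered}\tag{5}$$

Let $q$ be the vector consisting of $h$, the coefficients of $\lambda_1,\lambda_2,\pi$, and all the variables $\gamma,\omega,a,b,d,\mu,t,\nu$. It has $6\ell+24$ entries for cross-entropy loss and $6\ell+21$ for $L2$ loss.

For small $q$ with $h>0$, formulas (3) and (5) define a parameter vector $\Theta(q)$. The map $\Theta$ is a diffeomorphism onto an open set. Indeed, given any nearby parameter vector, we read $\log h$ from the coefficient of $\xi_3$ in $g_3$. We then solve (3) layer by layer, and finally solve (5) for $\gamma$ and $\omega$. In particular, no weight has been frozen.

Call a function of $q$ *regular* if it extends from $h>0$ to a $C^\infty$ function near $q=0$. For regular $F$, write $F^\circ$ for its value at $0$, and $\dot F$ for its derivative at $0$ in a direction $\dot q$.

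By (4) and (5), the functions $\lambda_3(x)$, $v_1$ and $v_2/h$ are regular, with values $0$, $1/2$ and $1$ at $q=0$. When $\xi_i$ is an integer, $u_i=h^{\xi_i}e^{\lambda_i}/(1+h^{\xi_i}e^{\lambda_i})$ is regular, with

$$\begin{array}{c|ccccc}\xi_i&\le-2&-1&0&1&\ge2\\\hline u_i^\circ&1&1&1/2&0&0\\ \dot u_i&0&-\dot h&\dot\lambda_i(x)/4&\dot h&0\end{array}\tag{6}$$

### B.2. The inputs

Our candidate inputs are $P_1,P_2,P_3$, together with all $(\xi,r)$ such that $r\in\mathbb R$ and $\xi$ is one of the following *patterns*. Each has a *level* $k$ for which $\tilde J=h^{-(k-1)m}J$ is regular.

| Level | Pattern $\xi$ | $\tilde J^\circ$ |
|---|---|---|
| $1$ | any $\xi\in\{-2,\dots,2\}^3$ with $\xi_3<0$ or $\xi_3=0<\xi_1$ | negative |
| $1$, for $L2$ loss only | $(-2,2,2)$ | $1/2$ |
| $k$, for $2\le k\le n$ | $(N,N,(k-1)m)$ | $-1$ |
| $k$, for $2\le k\le n$ | $((k-1)m,N,(k-1)m)$ | $-1/2$ |
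| $n$ | $(N,N,N)$ | $0$ |
| $n$ | $(N,M-1,N)$ | $1$ |

The table follows from the formula for $u_i$. For a fixed pattern, $\tilde J$ is a $C^\infty$ function of $h$, $v_1$, $v_2/h$ and the $\lambda_i(x)$. Hence $\dot{\tilde J}$ is affine in $r$.

We give $P_1,P_2,P_3$ level $n$. At these inputs $(u_1,u_2)$ equals $(1,0)$, $(0,1)$ and $(1,1)$ respectively, up to $h^N$ times a regular function. So by (5), up to $h^2$ times a regular function, $\tilde J$ equals

$$\omega_1,\qquad\omega_2,\qquad\omega_1+\omega_2-\omega_3\int_0^1s'\big(\Gamma(\gamma_1,\gamma_2+\log h)+\theta h^M\omega_3\big)\,d\theta.$$

These are regular and vanish at $q=0$. Their derivatives are

$$\dot\omega_1,\qquad\dot\omega_2,\qquad\dot\omega_1+\dot\omega_2-\dot\omega_3/4.\tag{7}$$

### B.3. The derivatives

Write $T_k=t_2+\dots+t_k$.

**Lemma 6.** *At a candidate input of level $k$, all $p_j$ and $A_j$ are regular. Moreover:*

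1. *If $2\le j<k$, then $z_j$ is regular, $z_j^\circ=0$, and $\dot z_j=\dot\mu_j$.*
2. *If $k\ge2$, then $z_k$ is regular, $z_k^\circ=\tilde J^\circ$, and*
$$\dot z_k=\dot\mu_k+\dot{\tilde J}+\tilde J^\circ\dot T_k+\mathbf 1_{k=n}\sum_{j=2}^n\dot\nu_jR_{j-1}^\circ.\tag{8}$$
3. *If $k<j\le n$, then $z_j$ has the sign of $\tilde J^\circ$ for small $q$, and $e^{-|z_j|}$, extended by zero to $h\le0$, is $C^\infty$ near $0$. Hence $A_j^\circ=\operatorname{sign}\tilde J^\circ$ and $\dot A_j=0$.*

**Proof.** We proceed through the layers in order. By (3), a reader is regular as soon as the outputs of the preceding layer are. It remains to treat the amplifiers.

Let $G(a,b)=(\tanh a-\tanh b)/(a-b)$. This function is analytic, with $G(0,0)=1$ and $\nabla G(0,0)=0$. For $2\le j\le k$, formula (3) gives $z_j=\mu_j+h^{(k-j)m}D_j$, where

$$D_2=e^{t_2}\tilde J+h^{(n-k)m}\nu_2R_1,\qquad D_j=e^{t_j}G(z_{j-1},\mu_{j-1})D_{j-1}+h^{(n-k)m}\nu_jR_{j-1}.$$

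So each $D_j$ is regular, with $D_j^\circ=\tilde J^\circ$. Differentiating at $0$ gives the first two statements.

Now let $j>k$. Then $k<n$, so $\tilde J^\circ\ne0$. The function $h^mz_j$ is regular. Its value at $0$ is $J^\circ$ if $j=2$, and $A_{j-1}^\circ$ otherwise. By induction this value is nonzero and has the sign of $\tilde J^\circ$. Thus $|z_j|\ge ch^{-m}$, and every derivative of $e^{-|z_j|}$ tends to zero uniformly as $h\to0$. This proves the third statement. ∎

The *observables* of a candidate input are $p_{\ell+1}$ and, if the loss is cross-entropy and the input has level $n$, also $z_n$.

**Lemma 7.** *If all observables of all candidate inputs have derivative zero in the direction $\dot q$, then $\dot q=0$.*

**Proof.**

*Step 1: the readers.* Fix a pattern. Put $r_0=r$ and $r_k=R_k^\circ$. The values $u_i^\circ$ and $A_k^\circ$ do not depend on $r$, so the $r_k$ have the form required by Lemma 4. By the chain rule, $\dot p_{\ell+1}$ is the left side of (2), with

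$$\begin{aligned}Q_1&=\dot\pi(x),\\ Q_2&=\dot a_2r_1+\dot b_2+\textstyle\sum_i\big(\dot d_{2,i}u_i^\circ+\dot u_i\big),\\ Q_k&=\dot a_kr_{k-1}+\dot b_k+\dot d_kA_{k-1}^\circ+\dot A_{k-1}\qquad(k\ge3).\end{aligned}$$

By (6), $\dot u_i$ is affine in $r_0$. By Lemma 6, $\dot A_{k-1}$ is affine in $r_0,\dots,r_{k-2}$. So Lemma 4 gives $Q_k=0$ for every $k$ and every pattern.

The coefficient of $r_{k-1}$ in $Q_k$ gives $\dot a_k=0$. The patterns affinely span $\mathbb R^3$, so $\dot\pi=0$.

*Step 2: the gates.* Use $Q_2=0$ and (6) at the patterns

$$(N,N,N),\quad(2,2,-2),\quad(-2,2,-2),\quad(2,-2,-2),\quad(1,2,-2).$$

In this order, they show that $\dot b_2$, $\dot d_{2,3}$, $\dot d_{2,1}$, $\dot d_{2,2}$ and $\dot h$ vanish.

It follows that $\dot\lambda_i(\xi,r)=0$ for all $r$ whenever $\xi$ is a level $1$ pattern whose only zero entry is $\xi_i$. These patterns affinely span the plane $\xi_i=0$. So $\dot\lambda_i=\Lambda_i\xi_i$ for some constant $\Lambda_i$. Since $\lambda_3$ has no $\xi_3$ term, $\dot\lambda_3=0$. Hence all $\dot\gamma_i$ vanish, and so do the derivatives of $v_1$ and $v_2/h$.

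In the last four rows of the table, $\dot{\tilde J}$ therefore equals

$$0,\qquad(k-1)m\Lambda_1/2,\qquad0,\qquad(M-1)\Lambda_2.\tag{9}$$

*Step 3: the last amplifier.* We claim that $\dot z_n=0$ at all patterns of level $n$. For cross-entropy loss, this is part of the hypothesis. For $L2$ loss, the level $1$ patterns have $\dot A_n=0$ and realize both $A_n^\circ=-1$ and $A_n^\circ=1$. So $Q_{n+1}=0$ gives $\dot b_{n+1}=\dot d_{n+1}=0$. It then gives $\dot A_n=0$ at every pattern, which proves the claim.

Now apply (8) and (9). The functions $1,r_1,\dots,r_{n-1}$ are linearly independent, by the proof of Lemma 4. So the pattern $(N,N,N)$ shows that $\dot\mu_n$ and all $\dot\nu_j$ vanish. The patterns $(N,N,M)$, $(M,N,M)$ and $(N,M-1,N)$ then show that $\dot T_n$, $\Lambda_1$ and $\Lambda_2$ vanish.

*Step 4: the other amplifiers.* Let $2\le k<n$, and use $Q_{k+1}=0$. A pattern from the first row of the table gives $\dot b_{k+1}=\dot d_{k+1}$.

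At $(N,N,N)$ and at the two patterns of level $k$, we have $z_k^\circ=z$ and $\dot z_k=\dot\mu_k+z\dot T_k$, with $z=0,-1,-1/2$ respectively. Multiplying $Q_{k+1}=0$ by $\cosh^2z$ gives

$$\dot b_{k+1}\frac{1+e^{2z}}2+\dot\mu_k+z\dot T_k=0\qquad\text{for }z\in\{0,-1,-\tfrac12\}.$$

A strictly convex function cannot agree with an affine function at three points. So $\dot b_{k+1}=\dot d_{k+1}=0$, and then $\dot\mu_k=\dot T_k=0$. Together with Step 3, this shows that every $\dot t_k$ vanishes.

*Step 5: the inputs $P_i$.* Only $\dot\omega_1,\dot\omega_2,\dot\omega_3$ remain. By (8), the values of $\dot z_n$ at $P_1,P_2,P_3$ are now given by (7). For cross-entropy loss, $z_n$ is an observable. For $L2$ loss, we now have $\dot p_{\ell+1}=\dot A_n=\dot z_n$ at these inputs. In both cases the three quantities in (7) vanish, so $\dot\omega=0$. ∎

## Appendix C. The lower bound for admissible paths

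By Lemma 7, the differentials of the observables at $0$ span the dual of the space of directions $\dot q$. Choose at most $\dim q\le6\ell+24$ candidate inputs whose observables already have this property. These are the inputs of our data set.

Label each input by the limit of the network's prediction as $q\to0$. For $L2$ loss the label is $p_{\ell+1}^\circ$. For cross-entropy loss it is the softmax of $(p_{\ell+1}^\circ,z_n^\circ,0)$ at level $n$. At lower levels, where $z_n\to-\infty$, it is $(s(p^\circ_{\ell+1}),0,1-s(p^\circ_{\ell+1}))$.

The following four functions are *linear* in the parameters of the network:

$$\alpha=g_3(P_1),\qquad\beta=g_3(P_2),\qquad\zeta=g_3(P_3),\qquad w=-(\text{coefficient of }u_3\text{ in }z_2).$$

**Proposition 8.** *For this data set, the image of $\Theta$ contains a nonempty open set $V$ with the following properties.*

* *(a) Every admissible path that starts in $V$ lies in $V$, together with its segments.*
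* *(b) On $V$, we have $\|\nabla L\|\ge ch^{m+2}$.*
* *(c) On $V$, we have $|\alpha|\le1$, $|\beta-\log h|\le1$, $\alpha+\beta<0$, and $|\Gamma(\alpha,\beta)-\zeta|\le h^M$.*
* *(d) On $V$, we have $\|\mathbf HL\|\ge ch^{-2M}$ and $e^{-1}\le h^mw\le e$.*

**Proof.** Let $E=L\circ\Theta$. We first show that $E$ is regular and has a nondegenerate minimum at $0$. Abbreviate $p=p_{\ell+1}$ and $z=z_n$. The summands of $E$ have the form

$$(p-p^\circ)^2\qquad\text{or}\qquad\log(1+e^p+e^z)-y_1p-y_2z.$$

Consider a cross-entropy input of level below $n$. It has $y_2=0$, and by Lemma 6 the function $e^z$ is regular and vanishes to infinite order at $0$. We may therefore drop $e^z$ when computing derivatives at $0$.

After this, each summand is a function of its observables that has zero gradient and positive definite Hessian at their limiting values. So $E$ is regular and $\nabla E(0)=0$. By our choice of inputs, $\mathbf HE(0)$ is positive definite.

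Choose $\tau\in(0,1/10)$ so that the construction is valid on a neighborhood of the ball $\|q\|\le\tau$, and $\mathbf HE\succeq cI$ there. Let $E_*$ be the minimum of $E$ on the sphere $\|q\|=\tau$. Then $E_*>E(0)$, so

$$V=\Theta\big(\{q:\|q\|<\tau,\ h>0,\ E(q)<E_*\}\big)$$

is nonempty and open.

(a) It suffices to show that $V$ is closed in $\{L<E_*\}$, since it is then a union of connected components of that set. Suppose points $\Theta(q_j)\in V$ converge to $\rho$ with $L(\rho)<E_*$. Since $\log h$ is a linear function of the parameters, $h$ stays away from zero along this sequence. A subsequence of the $q_j$ therefore converges to some $q$ with $h>0$, $\|q\|\le\tau$ and $\Theta(q)=\rho$. The inequality $E(q)<E_*$ excludes $\|q\|=\tau$. So $\rho\in V$.

(b) Each entry of $\Theta$ is a linear combination of $\log h$ and $h^{-m}$ times a regular function. So $\|\mathbf D\Theta\|\le Ch^{-m-1}$. Strong convexity of $E$ gives

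$$ch\le c\|q\|\le\|\nabla E(q)\|\le Ch^{-m-1}\|\nabla L(\Theta(q))\|.$$

(c) By (5), we have $\alpha=\gamma_1$, $\beta=\gamma_2+\log h$, and $\zeta-\Gamma(\alpha,\beta)=h^M\omega_3$. All four inequalities follow from $\|q\|<1/10$.

(d) Add $-\theta(\xi_1+\xi_2)/(2N)$ to $g_3$, and keep all other weights and biases fixed. As $\theta$ varies, this is motion in a fixed direction of the parameter space. It changes $g_3(P_3)$ by $\theta$ and preserves $g_3(P_1)$ and $g_3(P_2)$. So the only entry of $q$ that changes is $\omega_3$, which increases by $h^{-M}\theta$. Therefore

$$\frac{d^2L}{d\theta^2}=h^{-2M}\frac{\partial^2E}{\partial\omega_3^2}\ge ch^{-2M}.$$

Finally, $w=h^{-m}e^{t_2}$ and $|t_2|<1$. ∎

**Theorem 9.** *Let $\delta>0$. If $m$ is sufficiently large, then for every $\rho_0\in V$ and all sufficiently small $\epsilon$,*

$$S(\rho_0,\epsilon)\ge\epsilon^{-(n-1)/2+\delta}.$$

*Here $n=\ell+1$ for cross-entropy loss, and $n=\ell\geq 2$ for $L2$ loss.*

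**Proof.** Take an admissible path from $\rho_0$ to an $\epsilon$-stationary point $\rho_K$. By (a), it lies in $V$. Put $B=\beta(\rho_K)$. By (b) and (c),

$$e^B\le C\epsilon^{1/(m+2)}.\tag{10}$$

For small $\epsilon$ we have $B+1<\beta(\rho_0)$. So the images of the $K$ segments under $\beta$ cover $[B,B+1]$. We bound how much of this interval one segment can cover.

The part of a segment on which $\beta\in[B,B+1]$, if nonempty, is again a segment. Parametrize it affinely by $\theta\in[0,1]$. The functions $\alpha,\beta,\zeta$ are affine in $\theta$, and we write $\alpha',\beta'$ for the first two slopes. Let

$$F(\theta)=\Gamma(\alpha,\beta)-\zeta.$$

By (c), $|F|\le Ce^{MB}$ on $[0,1]$.

We compute $F''$ from (4). The term $-\log(1-e^{\alpha+\beta})$ is convex. The second derivative of the other term is the variance of the three numbers $\alpha'$, $\beta'$, $\alpha'+\beta'$, taken with probabilities proportional to $e^\alpha$, $e^\beta$, $2e^{\alpha+\beta}$. A variance is the sum, over unordered pairs of outcomes, of the product of their probabilities and their squared difference. Keeping only the pair formed by the first and third outcomes gives

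$$F''\ge\frac{2e^{2\alpha+\beta}}{(e^\alpha+e^\beta+2e^{\alpha+\beta})^2}\,(\beta')^2\ge ce^B(\beta')^2.$$

Consequently,

$$\tfrac c4e^B(\beta')^2\le F(0)-2F(\tfrac12)+F(1)\le4Ce^{MB}.$$

So each segment covers a length $|\beta'|\le Ce^{(M-1)B/2}$ of the interval. With (10), we obtain

$$K\ge ce^{-(M-1)B/2}\ge c\,\epsilon^{-\frac{(n-1)m-1}{2m+4}}.$$

Choose $m$ so that the fraction exceeds $(n-1)/2-\delta$. The constant is then absorbed for small $\epsilon$. ∎

**Remark 10.** The labels need not be tuned exactly. Generate them from the extended predictions at $q=(h_*,0,\dots,0)$, with $h_*<0$ small. Then perturb them slightly, keeping them probability vectors with the same zero entries in the cross-entropy case.

The new function $E$ is still strongly convex on $\|q\|\le\tau$, and still has $E(0)<E_*$. Its minimizer $q_*$ depends continuously on the labels, so it has negative $h$-coordinate. Hence $\|\nabla E(q)\|\ge c\|q-q_*\|\ge ch$ for $h>0$, and the proof of Proposition 8 goes through.

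Our lower bounds therefore hold for an open set of regression labels. They also hold for some rational cross-entropy labels. Clearing denominators turns the latter into one-hot labels on repeated inputs.

## Appendix D. Stable gradient steps

The upper bound below has the exponent found by Mu-Klabjan [11]. We include a proof for our setting, since Appendix E also uses it.

**Theorem 11.**

1. *Let $\delta>0$, and take $m$ sufficiently large in the construction above. From any $\rho_0\in V$ and for all sufficiently small $\epsilon$, at least $\epsilon^{-2n+\delta}$ stable gradient steps are needed to reach an $\epsilon$-stationary point. For cross-entropy loss, $2n=2\ell+2$.*
2. *Take any tanh network with $\ell\ge1$ hidden layers, any finite data set, either loss, and any $\rho_0$. For $\epsilon\le1$, some sequence of $O(\epsilon^{-2\ell-2})$ stable gradient steps reaches an $\epsilon$-stationary point of norm $O(1/\epsilon)$.*

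**Proof.** (1) Stable steps form an admissible path, so they stay in $V$. Suppose $\rho_K$ is $\epsilon$-stationary, and put $w_K=w(\rho_K)$. By (b) and (d), $w_K\ge c\epsilon^{-m/(m+2)}$. For small $\epsilon$ we have $w(\rho_0)<w_K/2$.

Since $w$ is linear, the steps that meet $\{w\ge w_K/2\}$ have total length at least $cw_K$. By (d), each has step size at most $Cw_K^{-2(n-1)}$. Summing (1) over these steps and applying Cauchy-Schwarz gives

$$L(\rho_0)\ge c\,w_K^{2(n-1)}\cdot\frac{w_K^2}{K}.$$

Thus $K\ge c\epsilon^{-2nm/(m+2)}$, and we take $m$ large.

(2) Work on the ball $\|\rho\|\le U$, with $U\ge1$. The function tanh and its first two derivatives are bounded. By induction on $k$, the first derivatives of $f^k_\rho(x)$ in $\rho$ are $O(U^{k-1})$, and the second derivatives are $O(U^{2k-3})$. Also $f_\rho(x)=O(U)$. Hence, for both losses,

$$\|\nabla L\|=O(U^{\ell+1}),\qquad\|\mathbf HL\|=O(U^{2\ell}).$$

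Take $U=\|\rho_0\|+1+2L(\rho_0)/\epsilon$. Take $\eta=cU^{-2\ell}$, with $c$ small enough that $\eta\|\nabla L\|\le1$ and $\eta\|\mathbf HL\|\le1$ on the ball. Every step starting in the ball of radius $U-1$ is then stable.

While the gradient norm exceeds $\epsilon$, inequality (1) shows that each stable step lowers $L$ by at least $\epsilon/2$ times its length. By induction the iterates stay in the ball of radius $U-1$. Each step also lowers $L$ by at least $\eta\epsilon^2/2$. So there are at most $2L(\rho_0)/(\eta\epsilon^2)=O(\epsilon^{-2\ell-2})$ steps. ∎

## Appendix E. The upper bound for admissible paths

**Theorem 12.** *For any tanh network with $\ell\ge1$ hidden layers, any finite data set, either loss, and any $\rho_0$, we have $S(\rho_0,\epsilon)=O(\epsilon^{-\ell/2})$ as $\epsilon\to0$.*

**Proof.** We may assume $\nabla L(\rho_0)\ne0$. One stable step leads to a point $\rho_1$ with $L(\rho_1)<L(\rho_0)$. Let $X$ be the connected component of $\{L\le L(\rho_1)\}$ that contains $\rho_1$. It is definable.

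*Step 1: a curve of nearly stationary points.* Apply part 2 of Theorem 11, starting from $\rho_1$. For every $t\ge1$, it shows that $X$ contains a point of norm at most $Ct$ and gradient norm at most $1/t$. By definable choice, there are $t_0\geq1$ and a definable $C^2$ curve $\rho:[t_0,\infty)\to X$ with

$$\|\rho(t)\|\le Ct,\qquad\|\nabla L(\rho(t))\|\le1/t.$$

Let $\phi(t)$ denote any coordinate of $\rho(t)$, or any first-layer pre-activation of $\rho(t)$ at a data point. There are finitely many such functions, and each is linear in $\rho(t)$. Increase $t_0$ so that Lemma 5 holds for all of them on $[t_0,\infty)$.

*Step 2: one chord.* Fix $t\ge t_0$ and a small $\kappa\in(0,1]$. Let $\bar\rho$ and $\bar\phi$ be the affine interpolants of $\rho$ and $\phi$ on $[t,(1+\kappa)t]$. By linearity, $\bar\phi$ is the corresponding coordinate or pre-activation of $\bar\rho$.

The bound on $\phi'$ shows that $1+|\phi|$ varies by a bounded factor on this interval. The bound on $\phi''$ then gives, at each point of the interval,

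$$|\bar\phi-\phi|\le C\kappa^2(1+|\phi|).$$

If $C\kappa^2\le1/2$, every number between $\phi$ and $\bar\phi$ has absolute value at least $(|\phi|-1)/2$. Since $\tanh'(z)\le4e^{-2|z|}$, we get

$$|\tanh\bar\phi-\tanh\phi|\le C\kappa^2(1+|\phi|)e^{-|\phi|}\le C\kappa^2.$$

So the first-layer outputs of $\bar\rho$ and $\rho$ differ by $O(\kappa^2)$. All their parameters are $O(t)$ and differ by $O(\kappa^2t)$. Because tanh is bounded and $1$-Lipschitz, induction shows that the pre-activations in layer $k\ge2$ differ by $O(\kappa^2t^{k-1})$. In particular, the network outputs differ by $O(\kappa^2t^\ell)$.

The cross-entropy loss is Lipschitz in the outputs, and so is the square root of the $L2$ loss. On the curve we have $L\le L(\rho_1)<L(\rho_0)$. Hence, for a sufficiently small constant $\kappa_0>0$, the choice $\kappa=\kappa_0t^{-\ell/2}$ gives $L\le L(\rho_0)$ on the whole chord.

*Step 3: counting chords.* Put $t_{j+1}=t_j(1+\kappa_0t_j^{-\ell/2})$. Since $(1+\kappa)^{\ell/2}\ge1+\kappa/3$ for $0\le\kappa\le1$, we have

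$$t_{j+1}^{\ell/2}\ge t_j^{\ell/2}+\kappa_0/3.$$

So after $O(\epsilon^{-\ell/2})$ chords we reach $t_j\ge1/\epsilon$, and $\rho(t_j)$ is $\epsilon$-stationary.

Finally, $\rho_1$ and $\rho(t_0)$ lie in the same connected component of the open set $\{L<L(\rho_0)\}$. They are joined there by a polygonal path that does not depend on $\epsilon$. The first step, this polygonal path, and the chords together form the required admissible path. ∎
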